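# The Cost of Dimension for the Blockwise Bootstrapped Empirical Process of φ-Mixing Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim, Shin and Song (2001) showed that one mixing condition, summability of the $\phi$-mixing coefficients, suffices for the block bootstrap of the $p$-dimensional empirical process for every fixed $p$. We determine how far this freedom from $p$ extends, for laws with continuous marginals. Under a fixed bound $A\ge1$ on the sum of the coefficients, dependence can multiply the expected Kolmogorov–Smirnov statistic of $n$ observations by a factor of order
$$\Lambda=\log\big(e+\min\{n,\log(2+p/\sqrt n)\}\big),$$
and by no more. Maximized over $n$, this is of order $\log\log p$. For the bootstrapped statistic, with block length between $\Lambda$ and $\sqrt n$, the exact order is $\Lambda^2/\log(e\Lambda)$.

We also consider triangular arrays with a common summable mixing rate, whose empirical processes under independent sampling are bounded and asymptotically equicontinuous. For block lengths $l\to\infty$, $l=o(n)$, the bootstrap is valid in probability if $p=O(\sqrt n)$. For every faster growth of $p$ we construct uniformly ergodic Markov chains for which it fails, although it is valid for independent data with the same marginal laws.

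*Keywords:* Block bootstrap, multivariate empirical process, $\phi$-mixing sequences, growing dimension, lower bounds

## 1. Introduction

The block bootstrap of Künsch (1989) resamples stretches of consecutive observations, so that the resample keeps the short-range dependence of the data. Bühlmann (1994) proved its validity for the empirical process of a $p$-dimensional $\alpha$-mixing sequence, under a mixing rate that becomes more demanding as $p$ increases. Kim, Shin and Song (2001) showed that for $\phi$-mixing sequences the condition $\sum\phi(j)<\infty$ serves for all $p$, and concluded that $\phi$-mixing separates dimension from dependence. Their theorem treats one dimension at a time. It does not say whether the effect of dependence stays bounded as $p$ grows.

Other work does not settle this question either. Radulović (1996) and Peligrad (1998) treat the block bootstrap for a fixed index class. Rio (2017) and Bücher (2015) prove weak convergence under an $\alpha$-mixing rate free of $p$, again for fixed $p$. The maximal inequalities of Doukhan, Massart and Rio (1995), Deb and Mukherjee (2024) and Dedecker, Kroll, Merlevède and Wendler (2026) bound the dependent process by entropy integrals, which can be much larger than the independent process with the same marginal law. Chernozhukov, Chetverikov and Kato (2017) allow the dimension to grow, but for the mean of independent vectors.

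In this paper we compare the dependent and independent processes directly, with the same marginal law and the same sample size. We find the exact order of the largest possible ratio for all $n$ and $p$. It stays bounded as $n\to\infty$ precisely when $p=O(\sqrt n)$. The same growth rate is the limit up to which regularity of the independent process guarantees validity of the block bootstrap. To our knowledge, neither these orders nor this threshold has been obtained before.

Section 2 states the two theorems. Section 3 contains the technical lemmas, the example behind the lower bounds, and the proofs.

## 2. Preliminaries and statement of the main results

Let $\{X_i\}_{i\in\mathbb Z}$ be a stationary sequence in $\mathbb R^p$ with marginal law $P$. Throughout, every coordinate of $X_i$ has a continuous distribution function. Let $\phi(j)$ be the supremum of $|\Pr(B\mid B')-\Pr(B)|$ over $B'\in\sigma(X_i,i\le0)$ of positive probability and $B\in\sigma(X_i,i\ge j)$. We fix $A\ge1$ and assume
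$$\sum_{j\ge1}\phi(j)\le A.\tag{2.1}$$

An *orthant* is a set $O(t)=\{x:x\le t\}$, $t\in\mathbb R^p$. For a signed measure $\nu$ put
$$\|\nu\|=\sup_O|\nu(O)|,\qquad \omega(\nu,\delta)=\sup\{|\nu(O)-\nu(O')|:P(O\triangle O')<\delta\}.$$
Both suprema may be restricted to rational $t$. The empirical process is
$$W_n=n^{-1/2}\sum_{i=1}^n(\delta_{X_i}-P),$$
so that $\|W_n\|$ is the Kolmogorov–Smirnov statistic. We write $W_n^0$ for the same process formed from independent variables $Z_1,\dots,Z_n$ with law $P$.

For a block length $l\le n/2$ let $k=\lfloor n/l\rfloor$. Let $S_1,\dots,S_k$ be independent, uniform on $\{0,\dots,n-l\}$, and independent of the data. Put
$$M_i=\#\{j:S_j<i\le S_j+l\},\qquad w_i=M_i-EM_i,\qquad W_n^*=n^{-1/2}\sum_{i=1}^n w_i(\delta_{X_i}-P).$$
Since $\sum w_i=0$, the process $W_n^*$ does not involve $P$. When $n=kl$ it is the bootstrapped process of Bühlmann and of Kim, Shin and Song. The symbol $E$ averages over both data and resampling, and $E^*$ is expectation given the data.

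The *lazy chain* with law $P$ is the stationary Markov chain which, at each step, keeps its value or makes a fresh draw from $P$, each with probability $1/2$. It has $\phi(j)\le2^{-j}$ and therefore satisfies (2.1). Chains of this kind also underlie the sharp Hoeffding inequality of León and Perron (2004).

Finally, let
$$L=\log(2+p/\sqrt n),\qquad \Lambda=\log(e+\min\{n,L\}).\tag{2.2}$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that for all $n,p\ge1$,*
$$c\Lambda\le\sup\frac{E\|W_n\|}{E\|W_n^0\|}\le CA\Lambda.\tag{2.3}$$
*If $\Lambda\le l\le\sqrt n$, then also*
$$\frac{c\Lambda^2}{\log(e\Lambda)}\le\sup\frac{E\|W_n^*\|}{E\|W_n^0\|}\le\frac{CA\Lambda^2}{\log(e\Lambda)}.\tag{2.4}$$
*The suprema are over stationary sequences in $\mathbb R^p$ with continuous marginals that satisfy (2.1). Once $\Lambda$ exceeds an absolute constant, a single lazy chain gives both lower bounds.*

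The maximum of $\Lambda$ over $n$ is of order $\log\log p$ as $p\to\infty$. Thus dimension and dependence do interact under $\phi$-mixing, even at a geometric rate, although very weakly.

Now let the sequence, its law $P_n$ and its dimension $p_n$ depend on $n$. We call $(P_n)$ *regular* if
$$\sup_nE\|W_n^0\|<\infty,\qquad\lim_{\delta\to0}\limsup_{n\to\infty}E\,\omega(W_n^0,\delta)=0.\tag{2.5}$$
This is the array form of the Donsker property, and it concerns independent sampling only. It holds for every fixed law in a fixed dimension, but it is a real restriction when $p_n\to\infty$. We call the bootstrap *valid* if
$$\sup_F|E^*F(W_n^*)-EF(W_n)|\to0\quad\text{in probability}.$$
Here $F$ ranges over functionals that are bounded by 1 and 1-Lipschitz for $\|\cdot\|$. Outer expectations and probabilities are used where needed.

**Theorem 2.** *Let $l=l(n)\to\infty$ and $l=o(n)$.*

*(a) Suppose that $p_n=O(\sqrt n)$, that $(P_n)$ is regular, and that the mixing coefficients $\phi_n$ of the rows satisfy $\sum_j\sup_n\phi_n(j)<\infty$. Then the bootstrap is valid.*

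*(b) Suppose that $p_n/\sqrt n\to\infty$ along an infinite set $\mathcal N$ of integers. Then there is a regular sequence $(P_n)$ for which the bootstrap is valid under independent sampling, while for the lazy chains with laws $P_n$,*
$$\|W_n\|\Longrightarrow\sqrt3\sup_{0\le u\le1}|B^\circ(u)|\qquad\text{and}\qquad\|W_n^*\|\to\infty\ \text{ in probability along }\mathcal N.$$
*Here $B^\circ$ is a Brownian bridge. In particular, the bootstrap is not valid for these chains.*

Kim, Shin and Song obtain almost sure convergence for fixed $p$ and $l=O(n^{1/2-\varepsilon})$. Part (a) extends the in-probability form of their result to $p=O(\sqrt n)$. Part (b) shows that no faster growth can be allowed, whichever sequence $l\to\infty$, $l=o(n)$ is chosen.

## 3. Proofs and Technical Lemmas

Lemmas 3.1–3.3 concern the geometry of orthants and are the source of $\Lambda$. Lemmas 3.4–3.7 are auxiliary and pass from independent to mixing samples. Lemmas 3.8 and 3.9 analyse the example.

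The letters $c,C$ denote positive absolute constants that may change between lines. Symmetrization, contraction, Gaussian comparison and Sudakov's minoration are used as in Ledoux and Talagrand (1991).

Let $\varepsilon_i$ be random signs and $\eta_i$ standard exponential variables, independent of each other and of everything else. The letter $\mathcal F$ denotes a countable class of measurable functions with values in $\{-1,0,1\}$, and $\|\nu\|_{\mathcal F}=\sup_{\mathcal F}|\int f\,d\nu|$. Put
$$D_m(\mathcal F)=E\Big\|\sum_{i\le m}\varepsilon_i\delta_{Z_i}\Big\|_{\mathcal F},\qquad R_m(\mathcal F)=E\Big\|\sum_{i\le m}\varepsilon_i\eta_i\delta_{Z_i}\Big\|_{\mathcal F}.$$
Both are nondecreasing in $m$. We omit $\mathcal F$ when it is the class of indicators of orthants.

Symmetrization gives
$$\tfrac12E\|W_n^0\|_{\mathcal F}\le n^{-1/2}D_n(\mathcal F)\le2E\|W_n^0\|_{\mathcal F}+\sup_{\mathcal F}|Pf|.\tag{3.1}$$
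Some orthant has probability $1/2$, and $E|\sum_{i\le n}\varepsilon_i|\ge\sqrt{n/2}$. Hence $E\|W_n^0\|\ge c$, and $D_n$ is comparable to $\sqrt n\,E\|W_n^0\|$. Writing $\eta_i=\int_0^\infty1_{[\eta_i>u]}du$, we also get
$$R_m(\mathcal F)\le\int_0^\infty E\,D_{\mathrm{Bin}(m,e^{-u})}(\mathcal F)\,du.\tag{3.2}$$

In the first two lemmas, $z_1,\dots,z_n\in\mathbb R^p$ are fixed and have no ties in any coordinate. We identify an orthant $O$ with $\{i:z_i\in O\}$ and put
$$r=E\max_O\Big|\sum_{i\in O}\varepsilon_i\Big|\ge\sqrt{n/2},\qquad \ell(\theta)=\log(2+p\sqrt\theta/r).$$
A *$j$-slab* of $O$ is a set $\{i\in O:z_{ij}>t\}$. Deleting slabs from an orthant leaves an orthant.

**Lemma 3.1.** *For $j=1,\dots,p$ let $B_j$ be a $j$-slab of $O$ with $|B_j|\le\theta$. Then $|\bigcup_jB_j|\le Cr\sqrt\theta\,\ell(\theta)$.*

**Proof.** Let $N=|\bigcup B_j|$. We may assume $N>r\sqrt\theta$. At least $N/2$ points of the union belong to at most $\mu=2p\theta/N$ slabs, and $2\le\mu\le2p\sqrt\theta/r$. So for some integer $a\ge1$, at least $N/(2+2\log_2\mu)$ points belong to a number $d\in[2^{a-1},2^a)$ of slabs.

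We use the random selection known from the unique coverage problem (Demaine, Feige, Hajiaghayi and Salavatipour, 2008). Keep each slab independently with probability $2^{-a}$. Each of the above points lies in exactly one kept slab with probability $d2^{-a}(1-2^{-a})^{d-1}\ge1/8$. Hence there is an index set $J$ for which the set $V$ of points lying in exactly one $B_j$, $j\in J$, satisfies $|V|\ge cN/\ell(\theta)$.

The sets $V_j=V\cap B_j$, $j\in J$, are disjoint. Any union of them is the intersection of $V$ with an orthant, obtained by deleting from $O$ the other slabs indexed by $J$. Integrating out the signs outside $V$ gives
$$r\ge\sum_{j\in J}E\Big(\sum_{i\in V_j}\varepsilon_i\Big)^+\ge\sum_{j\in J}\sqrt{|V_j|/8}\ge\frac{|V|}{\sqrt{8\theta}}.\qquad\square$$

**Lemma 3.2.** *Let $\theta\ge1$ be a power of 2. There are at most $\exp(Cr\theta^{-1/2}\ell(\theta)^2)$ pairs $(O,B)$, with $O$ an orthant and $|B|\le Cr\sqrt\theta\,\ell(\theta)$, such that every orthant $O'$ satisfies $O\setminus B\subset O'\subset O$ for one of these pairs.*

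**Proof.** Let $O'=O(t)$. For an orthant $O\supset O'$, call $\{i\in O:z_{ij}>t_j\}$ its $j$-th excess. Start with $O=\{1,\dots,n\}$ and a power of two $\tau>\max(n,\theta)$. Every excess then has fewer than $\tau$ points.

In one round we go through $j=1,\dots,p$ in order. If the current $j$-th excess has at least $\tau/2$ points, we delete the $\tau/2$ points of $O$ with the largest $j$-th coordinates. After the round, $O$ is still an orthant containing $O'$, and every excess has fewer than $\tau/2$ points. We halve $\tau$ and repeat until $\tau=\theta$.

All points deleted in a round lie in the union of the excesses at the start of that round. By Lemma 3.1, deletions therefore occur for at most $\kappa=Cr\tau^{-1/2}\ell(\tau)$ indices $j$, where we take $C\ge2$. The new $O$ is determined by the old $O$ and this set of indices, without reference to $t$. The number of such sets is at most
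$$e^\kappa(1+p/\kappa)^\kappa\le\exp(Cr\tau^{-1/2}\ell(\tau)^2).$$
Since $\ell(2^i\theta)\le(1+i)\ell(\theta)$, the product of these bounds over $\tau=2\theta,4\theta,\dots$ gives the stated count of final orthants $O$.

For each final $O$, let $B$ be the union over $j$ of its $j$-slabs with $\min(\theta,|O|)$ points. Then $O\setminus O'\subset B$, and Lemma 3.1 bounds $|B|$. □

The usual multiplier inequalities bound $R_n$ in terms of $D_m$ for all $m\le n$. For orthants, the next lemma controls all of these by $D_n$ alone.

**Lemma 3.3.** *For $0\le m\le n$,*
$$D_m+R_m\le CL^2(m/n)^{1/4}D_n,\qquad R_n\le C\Lambda D_n.$$

**Proof.** To bound $D_m$ we may assume $0<\gamma=m/n\le1/4$. Condition on $Z_1,\dots,Z_n$, which have no ties almost surely. Apply Lemma 3.2 with $1/\gamma\le\theta<2/\gamma$, and add the pair $(\emptyset,\emptyset)$. Let $H$ be the logarithm of the number of pairs. Since $r\ge\sqrt{n/2}$, we have $\ell(\theta)\le CL\log(1/\gamma)$ and $r\sqrt\gamma\ge c$. Thus
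$$H+\gamma\max|B|\le Cr\sqrt\gamma\,L^2\log^2(1/\gamma)\le Cr\gamma^{1/4}L^2.$$

Let $\beta_i$ be independent Bernoulli$(\gamma)$ variables and $\zeta_i=\varepsilon_i\beta_i$. Write $\zeta(O)=\sum_{i\in O}\zeta_i$, and similarly for $\beta$ and $\varepsilon$. If $(O,B)$ is the pair for $O'$, then $|\zeta(O')|\le|\zeta(O)|+\beta(B)$. Also,
$$E\max_B\beta(B)\le\log\sum_BEe^{\beta(B)}\le H+2\gamma\max|B|.$$

For $\zeta(O)$ we use a Lindeberg replacement. Let $a=2\sqrt\gamma\le1$, $q\in[0,1]$ and $v=q(1-q)$. Then
$$E\log(1-q+qe^{\zeta_i})=\tfrac\gamma2\log\big(1+2v(\cosh1-1)\big)\le\gamma v,$$
$$E\log(1-q+qe^{a\varepsilon_i})=\tfrac12\log\big(1+2v(\cosh a-1)\big)\ge a^2v/4=\gamma v.$$
As a function of one variable $x_i$, the expression $\log\sum_O\exp(\sum_{j\in O}x_j)$ is a constant plus $\log(1-q+qe^{x_i})$, with $q$ depending only on the other variables. Replacing the $\zeta_i$ by $a\varepsilon_i$ one at a time therefore gives
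$$E\max_O\zeta(O)\le E\log\sum_Oe^{\zeta(O)}\le E\log\sum_Oe^{a\varepsilon(O)}\le ar+H,$$
where $O$ runs over the orthants in the pairs. The empty set is among them, so by symmetry $E\max_O|\zeta(O)|\le2(ar+H)$.

Combining these bounds and averaging over the $Z_i$, we obtain $ED_{\mathrm{Bin}(n,\gamma)}\le C\gamma^{1/4}L^2D_n$. The integer $m$ is a median of this binomial law, so the bound on $D_m$ follows. The bound on $R_m$ follows from (3.2) and Jensen's inequality. Finally, (3.2) and $D_0=0$ give
$$R_n\le D_n\int_0^\infty\min\{1,\,CL^2e^{-u/4},\,ne^{-u}\}\,du\le C\Lambda D_n.\qquad\square$$

We turn to dependence. Since $\phi$ is nonincreasing, any finite subsequence of a sequence satisfying (2.1) splits into at most $\lceil4A\rceil$ interlaced subsequences, each of which can be relabelled as $X_1,\dots,X_m$ with the following property. Every $X_t$ has law $P$, and almost surely
$$\sup_B|\Pr(X_t\in B\mid X_1,\dots,X_i)-P(B)|\le\varphi(t-i)\quad(i<t),\qquad\sum_{j\ge1}\varphi(j)\le\tfrac14.\tag{3.3}$$
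Indeed, we may take $\varphi(j)=\phi(\lceil4A\rceil j)$. For such a sequence write $S(f)=\sum_{i\le m}(f(X_i)-Pf)$.

**Lemma 3.4.** *Assume (3.3). If $g$ is integer valued, $|g|\le2$ and $|\lambda|\le c$, then $Ee^{\lambda S(g)}\le\exp(C\lambda^2mPg^2)$.*

**Proof.** Let $h=e^{\lambda g}/Pe^{\lambda g}-1$. Then $Ph=0$, $\|h\|_\infty\le C|\lambda|\le1$ and $P|h|\le C|\lambda|P|g|\le C|\lambda|Pg^2$. Put
$$\Pi_t=\prod_{i\le t}(1+h(X_i)),\qquad x_t=E\Pi_t,\qquad y_t=E\,\Pi_{t-1}|h(X_t)|.$$
We have $\Pi_{t-1}=1+\sum_{i<t}\Pi_{i-1}h(X_i)$. Hence, for both $u=h$ and $u=|h|-P|h|$, condition (3.3) gives
$$|E\,\Pi_{t-1}u(X_t)|\le2\|h\|_\infty\sum_{i<t}\varphi(t-i)y_i.$$
Summing with the second choice of $u$ yields $\sum_{i\le t}y_i\le2P|h|\sum_{0\le i<t}x_i$. Summing with the first then yields
$$x_t\le1+\|h\|_\infty P|h|\sum_{0\le i<t}x_i.$$
Thus $x_m\le(1+\|h\|_\infty P|h|)^m$. To finish, note that $Ee^{\lambda S(g)}=x_m(Pe^{\lambda(g-Pg)})^m$ and $Pe^{\lambda(g-Pg)}\le\exp(C\lambda^2Pg^2)$. □

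For finite $T\subset\mathcal F$, let $\Gamma(T)$ be the expected maximum of the centered Gaussian process on $T$ with covariance $mP(fg)$. Call $T$ *$\rho$-separated* if $mP(f\ne g)>\rho$ for all distinct $f,g\in T$.

**Lemma 3.5.** *Let $R=R_m(\mathcal F)+1$. There is an absolute constant $C_1$ such that, if $\rho\ge C_1R$, every $\rho$-separated $T\subset\mathcal F$ satisfies $\log|T|\le CR^2/\rho$ and $\Gamma(T)\le CR$.*

**Proof.** First suppose $|T|\le e^{\rho/16}$. By Chernoff's bound, except on an event of probability at most $\frac12|T|^2e^{-\rho/8}\le\frac12$, all $f,g\in T$ satisfy
$$\sum_{i\le m}(f-g)^2(Z_i)\ge\tfrac m2P(f\ne g)\ge\tfrac m8P(f-g)^2.$$
Gaussian comparison now bounds $\Gamma(T)$ by $CE\|\sum_{i\le m}\xi_i\delta_{Z_i}\|_{\mathcal F}$, with independent standard normal $\xi_i$. Since $|\xi_i|$ is stochastically smaller than $2\eta_i$, contraction gives $\Gamma(T)\le CR$. Sudakov's minoration gives $\rho\log|T|\le CR^2$.

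For large $C_1$, this last inequality excludes a separated set with exactly $\lfloor e^{\rho/16}\rfloor$ elements. Hence every separated set is covered by the case just treated. □

**Lemma 3.6.** *Assume (3.3). For a nonempty countable class $\mathcal B$ of measurable sets,*
$$E\sup_{B\in\mathcal B}\sum_{i\le m}1_B(X_i)\le7\,E\sup_{B\in\mathcal B}\sum_{i\le m}\eta_i1_B(Z_i).$$

**Proof.** Call a finite list of points *covered* if some $B\in\mathcal B$ contains all of them. Let $N(x)$ be the number of $I\subset\{1,\dots,m\}$ for which $(x_i)_{i\in I}$ is covered. Let $u_j$ be the probability that $(Z_1,\dots,Z_j)$ is covered.

Given $I=\{t_1<\dots<t_j\}$, integrate out $X_{t_j},\dots,X_{t_2}$ in this order, each time conditioning on the past up to the preceding index of $I$. Deleting a point from a covered list leaves it covered. So by (3.3) each step produces two terms: one in which the variable is replaced by an independent draw from $P$, and one in which it is deleted at the cost of a factor $\varphi(t_i-t_{i-1})$. Therefore
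$$\Pr\big((X_i)_{i\in I}\text{ is covered}\big)\le\sum_{J:\ t_1\in J\subset I}u_{|J|}\prod_{t_i\in I\setminus J}\varphi(t_i-t_{i-1}).$$
Now fix $J$ and sum over $I$. Each index of $J$ is followed by a possibly empty string of deleted indices, and these strings have total weight at most $\sum_{a\ge0}4^{-a}<2$. Hence
$$EN(X)\le\sum_J2^{|J|}u_{|J|}\le EN(Z)^2,$$
because $2^{|J|}\le N(Z)$ whenever $(Z_i)_{i\in J}$ is covered.

Deleting a sample point projects the family of covered index sets onto the remaining indices. Thus $Y=\log_2N(Z)$ is a combinatorial entropy in the sense of Boucheron, Lugosi and Massart (2000). Their theorem states that $Ee^{\lambda Y}\le\exp((e^\lambda-1)EY)$. Taking $\lambda=\log4$ gives $EN(Z)^2\le e^{3EY}$.

Next we use random weighting, as in Barvinok and Samorodnitsky (2007). Every nonempty family $\mathcal D$ of subsets of $\{1,\dots,m\}$ satisfies
$$\log|\mathcal D|\le E\max_{I\in\mathcal D}\sum_{i\in I}\eta_i.$$
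To see this, split $\mathcal D$ into the $d_0$ sets that omit $m$ and the $d_1$ sets that contain it. By induction and Jensen's inequality, the right side is at least $E\max(\log d_0,\log d_1+\eta_m)$. This equals $\log d_0+d_1/d_0$ if $d_1\le d_0$, and $\log d_1+1$ otherwise. Both are at least $\log(d_0+d_1)$.

Thus $(\log2)EY$ is at most the expectation on the right of the lemma. The left side of the lemma is at most $E\log_2N(X)\le3EY/\log2$, and $3/(\log2)^2<7$. □

**Lemma 3.7.** *Assume (2.1). Let $a_1,\dots,a_n$ be random weights independent of $\{X_i\}$, and let $N_u=\#\{i:|a_i|>u\}$. Then*
$$E\Big\|\sum_{i\le n}a_i(\delta_{X_i}-P)\Big\|_{\mathcal F}\le CA\int_0^\infty E\big[R_{N_u}(\mathcal F)+1_{[N_u>0]}\big]\,du.$$

**Proof.** Condition on the weights and write $a_i=\int_0^\infty(1_{[a_i>u]}-1_{[a_i<-u]})du$. After splitting each resulting subsequence, it suffices to prove $E\sup_{\mathcal F}|S(f)|\le CR$ under (3.3), where $R=R_m(\mathcal F)+1$. We may assume $0\in\mathcal F$.

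As in Giné and Zinn (1984), we separate a net from a remainder. Let $\rho=C_1R$ and let $T\ni0$ be a maximal $\rho$-separated set. By Lemma 3.4,
$$\Pr(|S(f)-S(g)|>x)\le2\exp\Big(-c\min\Big\{\frac{x^2}{mP(f-g)^2},\,x\Big\}\Big).$$
For increments of this form, the chaining bound for two distances and the majorizing measure theorem (Talagrand, 2005, Theorems 1.2.7 and 2.1.1) give $E\max_T|S(f)|\le C(\Gamma(T)+\log|T|)$. This is at most $CR$ by Lemma 3.5.

For $f\in\mathcal F$ choose $\pi f\in T$ such that $B_f=\{f\ne\pi f\}$ has $mP(B_f)\le\rho$. Then
$$|S(f)-S(\pi f)|\le2\sum_{i\le m}1_{B_f}(X_i)+2\rho.$$
Since $1_{B_f}=\min(1,|f-\pi f|)$, symmetrization and contraction give $E\sup_f\sum_i\eta_i1_{B_f}(Z_i)\le\rho+8R$. Lemma 3.6 completes the proof. □

Each $M_i$ is binomial with mean at most $kl/(n-l+1)\le2$. By Chernoff's bound,
$$\Pr(|w_i|>u)\le\psi(u):=C(1+u)^{-u/2},\qquad u\ge0.\tag{3.4}$$

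We now construct the example. Let $s\ge2$ and $b\ge1$ be integers with
$$bs^2\le n,\qquad bs^{6s}\le p.\tag{3.5}$$
Consider $b$ *parts*, each made up of $s^6$ *cells*. A random label $V$ falls in any given cell with probability $1/(ns^4)$, and otherwise falls in no part. Each part thus has probability $s^2/n$. Let $U$ be uniform on $(0,1)$ and independent of $V$.

Form a vector with one coordinate equal to $U$ and, for each part $a$ and each set $K$ of $s$ cells of that part, the coordinate
$$U+1_{[V\text{ lies in part }a\text{ but not in }K]}.$$
This makes at most $bs^{6s}$ coordinates. Fill up to dimension $p$ with copies of $U$, and call the resulting law $P(n,s,b)$. Its marginals are continuous, and the vector determines $(U,V)$. Let $G$ be the event that $V$ lies in some part, and put $\|\nu\|_G=\sup_O|\nu(O\cap G)|$.

**Lemma 3.8.** *Let $P=P(n,s,b)$.*

*(i) Outside $G$, the orthant $O(t)$ coincides with $\{U\le\min_jt_j\}$. Moreover, $D_n\le C(\sqrt n+bs)$.*

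*(ii) If the weights $a_i$ are independent of $\{(Z_i,\varepsilon_i)\}$ and $Ee^{|a_i|/2}\le\kappa$ for all $i$, then*
$$E\Big\|\sum_{i\le n}\varepsilon_ia_i\delta_{Z_i}\Big\|_G\le C_\kappa\,bs\log s.$$

*(iii) If at least $n/s$ of the real numbers $v_1,\dots,v_m$ are at least $x>0$, then*
$$E\Big\|\sum_{j\le m}v_j(\delta_{Z_j}-P)\Big\|\ge xbs/4.$$

**Proof.** (i) Outside $G$ all coordinates equal $U$. The orthants are nested there and contribute at most $2\sqrt n$ to $D_n$, by Doob's inequality.

In part $a$, let $K_a$ minimize the threshold $t_{a,K}$. On every cell of this part outside $K_a$, the orthant is $\{U\le\min(\min_jt_j,\ t_{a,K_a}-1)\}$. So within one part, an orthant differs from a member of a nested family on at most $s$ cells.

Let $N_a$ be the number of sample points in part $a$, and let $Q_a$ be the event that two of them share a cell. Given the sample, the Rademacher average for this part is at most
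$$r_a=2\sqrt{N_a}+s+N_a1_{Q_a}.$$
Here $N_a$ is binomial with mean $s^2$, and $\Pr(Q_a)\le s^{-2}$. The Cauchy–Schwarz inequality gives $Er_a\le Cs$ and $E[r_a\log(2+N_a)]\le Cs\log s$. The first of these bounds proves (i).

(ii) By contraction, the weights multiply the bound $r_a$ by at most the largest $|a_i|$ in the part. Given the sample, this maximum has mean at most $2\log(\kappa N_a)$ when $N_a\ge1$. Now use the second bound and sum over the parts.

(iii) The expectation is convex in each $v_j$, and by Jensen's inequality it is smallest at $v_j=0$. It is therefore at least $xE\|\nu\|$, where $\nu=\sum_{j\le m_0}(\delta_{Z_j}-P)$ and $m_0=\lceil n/s\rceil$.

Divide every part into $s$ groups of $s^5$ cells. Each group has probability $s/n$, so it contains one of $Z_1,\dots,Z_{m_0}$ with probability at least $1-e^{-1}$. Choose one cell from each group, an occupied one if possible, and let $K_a$ be the set chosen in part $a$.

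Let $O_1$ have threshold 1 in the coordinates $(a,K_a)$ and threshold 2 in all others. Let $O_0$ have all thresholds equal to 1. Then $O_0=G^c$, and $O_1\setminus O_0$ is the union of the chosen cells. Hence
$$2E\|\nu\|\ge E\,\nu(O_1\setminus O_0)\ge bs\Big(1-e^{-1}-\frac{m_0}{ns^4}\Big)\ge\frac{bs}2.\qquad\square$$

The times of the fresh draws of the lazy chain divide $\{1,\dots,n\}$ into *runs*. Given the runs and the resampling, both $\sqrt n\,W_n$ and $\sqrt n\,W_n^*$ have the form
$$\sum_jv_j(\delta_{Z_j}-P).\tag{3.6}$$
For $W_n$, the weight $v_j$ is the length of the $j$-th run. For $W_n^*$, it is the sum of the $w_i$ over that run.

**Lemma 3.9.** *There is an absolute constant $s_0$ such that, for $s_0\le s\le\sqrt n$, each of the following holds with probability at least $1-s^{-1/2}$.*

*(i) At least $n/s$ runs have length at least $c\log s$.*

*(ii) Provided $l\ge\log s$ and $k\ge s$, there are at least $n/s$ runs over each of which the $w_i$ sum to at least $c(\log s)^2/\log\log s$.*

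**Proof.** Put $\tau=\lfloor(\log s)/8\rfloor$ and $y=\lfloor\log s/(8\log\log s)\rfloor$. A *slot* is an interval of $\tau+1$ indices. Call it *good* if fresh draws occur at its two ends and nowhere between them, so that its first $\tau$ indices form a run. Disjoint slots are good independently, each with probability $2^{-\tau-1}\ge s^{-1/8}/2$.

Among $ns^{-1/2}$ or more disjoint slots, the expected number of good ones is at least $2n/s$. By Chebyshev's inequality, at least $n/s$ are good except with probability at most $2s/n\le2/s$. This proves (i), since $\lfloor n/(\tau+1)\rfloor\ge ns^{-1/2}$.

For (ii), let $d=\lfloor l/2\rfloor\ge\tau+1$ and $I_a=((a-1)d,ad]$. Note that $n/6\le kd\le n/2$. Call $a\in\{1,\dots,k\}$ *heavy* if at least $y$ resampled blocks start in $I_a$. These blocks all cover $I_{a+1}$, so $w_i\ge y-2$ on $I_{a+1}$.

The number of starts in $I_a$ is $\mathrm{Bin}(k,q)$ with $1/6\le kq\le1$. Hence $a$ is heavy with probability at least
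$$(kq/y)^y(1-1/k)^k\ge(6y)^{-y}/4\ge s^{-1/8}/4.$$
These events are negatively correlated, being increasing events in different coordinates of a multinomial vector. By Chebyshev's inequality, at least $ks^{-1/8}/8$ indices are heavy except with probability at most $16s^{-7/8}$.

The corresponding intervals $I_{a+1}$ contain at least $kd\,s^{-1/8}/(16(\tau+1))\ge ns^{-1/2}$ disjoint slots. The resampling is independent of the runs, so the bound for good slots applies to them. Each good one yields a run of weight at least $\tau(y-2)$. □

**Proof of Theorem 1.** The upper bound in (2.3) follows from Lemma 3.7 with $a_i=1$, Lemma 3.3 and (3.1).

For the upper bound in (2.4), take $a_i=w_i$. By (3.4), $EN_u\le n\psi(u)$. Lemma 3.3 and Jensen's inequality give
$$E\big[R_{N_u}+1_{[N_u>0]}\big]\le C\Lambda D_n\min\{1,\,L^2\psi(u)^{1/4},\,n\psi(u)\}\le C\Lambda D_n\min\{1,\,e^{2\Lambda}(1+u)^{-u/8}\}.$$
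The last minimum has integral at most $C\Lambda/\log(e\Lambda)$, as required.

For the lower bounds, first suppose that $\Lambda$ exceeds a large absolute constant. Let $s$ be the largest integer with
$$s\le\sqrt n/2,\qquad s^{6s}\le p/\sqrt n.$$
Then $s\le e^\Lambda\le Cs^2$, so $s\ge s_0$ and $c\Lambda\le\log s\le\Lambda$. With $b=\lceil\sqrt n/s\rceil$, condition (3.5) holds and $\sqrt n\le bs\le2\sqrt n$.

Take the lazy chain with law $P(n,s,b)$. Lemma 3.8(i) gives $E\|W_n^0\|\le C$. If $\Lambda\le l\le\sqrt n$, then $l\ge\log s$ and $k\ge s$. Thus (3.6), Lemma 3.8(iii) and Lemma 3.9 give
$$E\|W_n\|\ge c\log s,\qquad E\|W_n^*\|\ge c\,\frac{(\log s)^2}{\log\log s}.$$

It remains to bound the ratios below by a constant when $\Lambda$ is bounded. Take independent vectors whose coordinates all equal one uniform variable. The ratio in (2.3) is then 1, and $E\|W_n^0\|\le C$. Evaluating $W_n^*$ at the median gives
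$$E\|W_n^*\|\ge cE\Big(n^{-1}\sum_iw_i^2\Big)^{1/2}\ge cn^{-1}\sum_iE|w_i|.$$
Since $2\le l\le\sqrt n$, a given block covers $i$ with probability at most $2/3$. Therefore $E|w_i|\ge\Pr(M_i=0)EM_i\ge e^{-4}EM_i$. As $\sum_iEM_i=kl\ge n/2$, we obtain $E\|W_n^*\|\ge c$. □

**Proof of Theorem 2(a).** In this proof the constants may depend on the array, but not on $n$ or $\delta$. Put $\phi=\sup_n\phi_n$. By assumption $L\le C$ and $D_n\le C\sqrt n$.

Let $\mathcal F_\delta=\{1_O-1_{O'}:P_n(O\triangle O')<\delta\}$ and $e_n(\delta)=n^{-1/2}D_n(\mathcal F_\delta)$. By (2.5) and (3.1), $\lim_{\delta\to0}\limsup_ne_n(\delta)=0$. For $m\le n$, Lemma 3.3 gives
$$D_m(\mathcal F_\delta)\le\sqrt n\min\{e_n(\delta),\,C(m/n)^{1/4}\}\le C\sqrt{ne_n(\delta)}\,(m/n)^{1/8}.$$
By (3.2), the last bound also holds for $R_m(\mathcal F_\delta)$. Lemma 3.7 and (3.4) now yield
$$E\,\omega(W_n,\delta)+E\,\omega(W_n^*,\delta)\le C\sqrt{e_n(\delta)}+Cn^{-1/2}\log(2n).$$

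We also have $R_n\le C\sqrt n$. Lemma 3.5 with $m=n$ and $\rho=n\delta/2$ shows that, for large $n$, the orthants have a $\delta$-net of size at most $e^{C/\delta}$ for the distance $P_n(O\triangle O')$. It therefore suffices to prove validity for the values of the processes at a fixed number of orthants, which may depend on $n$.

By passing to subsequences, we may assume that the long-run covariance matrices of these indicators converge. By the Cramér–Wold device, it is enough to treat a fixed linear combination $g_n$ of the centered indicators. Let $\sigma^2$ be the limit of its long-run variance. The lag-$j$ covariances are $O(\phi(j))$ uniformly in $n$, so
$$m^{-1}E\Big(\sum_{i\le m}g_n(X_i)\Big)^2\to\sigma^2\qquad(m,n\to\infty).$$
Lemma 3.4, applied to interlaced subsequences, gives $E(\sum_{i\le m}g_n(X_i))^4\le Cm^2$.

For $W_n$, use blocks of length $\lfloor n^{3/4}\rfloor$ separated by gaps of length $\lfloor\sqrt n\rfloor$. The sum over the gaps and the incomplete last block has variance $O(n^{3/4})$. Making the blocks independent changes the characteristic function by $O(n^{1/4}\phi(\lfloor\sqrt n\rfloor))=o(1)$. Lyapunov's theorem gives the limit $N(0,\sigma^2)$.

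For $W_n^*$, put $T_j=l^{-1/2}\sum_{i=j+1}^{j+l}g_n(X_i)$. Then
$$\int g_n\,dW_n^*=(l/n)^{1/2}\sum_{a\le k}(T_{S_a}-E^*T_{S_a}).$$
Variables separated by $j$ time steps satisfy $|\mathrm{Cov}(\xi,\xi')|\le2\phi(j)^{1/2}\|\xi\|_2\|\xi'\|_2$ (Billingsley, 1968, Section 20). Since $l=o(n)$, the averages over $0\le j\le n-l$ of $T_j$ and of $T_j^2$ have variances tending to zero. Thus $E^*T_{S_1}\to0$ and $E^*T_{S_1}^2\to\sigma^2$ in probability, while $E^*T_{S_1}^4$ is bounded in probability. As $k\to\infty$ and $kl/n\to1$, Lyapunov's theorem applied conditionally gives the same limit $N(0,\sigma^2)$, in probability. □

**Proof of Theorem 2(b).** For large $n\in\mathcal N$, let $s$ be the largest integer with $s\le\min\{n^{1/4},k,l\}$ and $s^{6s}\le p_n/\sqrt n$. Then $s\to\infty$. Put
$$b=\Big\lceil\frac{\sqrt n}{s(\log s)^{3/2}}\Big\rceil,\qquad P_n=P(n,s,b).$$
Condition (3.5) holds, $bs\sim\sqrt n(\log s)^{-3/2}$ and $P_n(G)\to0$. For all other $n$, let every coordinate equal $U$ and let $G$ be empty.

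We have $bs\log s=o(\sqrt n)$. Lemma 3.8(ii) and symmetrization show that $E\|W_n^0\|_G\to0$, and that $E\|W_n^*\|_G\to0$ for independent data. Lemma 3.8(ii) with $a_i=\eta_i$, followed by Lemma 3.7, shows that $E\|W_n\|_G\to0$ for the lazy chain.

Let $u(t)$ be $\min_jt_j$ truncated to $[0,1]$. The set $\{U\le u(t)\}$ is itself an orthant, so Lemma 3.8(i) gives, for each of these processes $\nu$,
$$|\nu(O(t))-\nu(U\le u(t))|\le2\|\nu\|_G.$$
It also gives $P_n(O(t)\triangle O(t'))\ge P_n(G^c)|u(t)-u(t')|$. Up to uniformly negligible errors, the three processes are therefore the corresponding univariate processes of the $U_i$.

Regularity follows, and so does validity for independent data, by part (a) with $p=1$. For the lazy chain, the law of $\{U_i\}$ does not depend on $n$. Its empirical process converges to a Gaussian process (Billingsley, 1968, Theorem 22.1) with covariance
$$\sum_{j\in\mathbb Z}2^{-|j|}(u\wedge u'-uu')=3(u\wedge u'-uu').$$
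This gives the stated limit of $\|W_n\|$.

Finally, consider $W_n^*$ for the lazy chain along $\mathcal N$, and condition on the runs and the resampling. By Lemmas 3.8(iii) and 3.9(ii), with probability tending to one the conditional mean of $\|W_n^*\|$ is at least
$$c\,\frac{bs}{\sqrt n}\cdot\frac{(\log s)^2}{\log\log s}\ge c\,\frac{\sqrt{\log s}}{\log\log s}\to\infty.$$
By (3.6) and the Efron–Stein inequality, its conditional variance is at most $n^{-1}\sum_jv_j^2$. This is bounded in probability, because
$$E\sum_jv_j^2=\sum_{i,i'\le n}2^{-|i-i'|}E(w_iw_{i'})\le6n.$$
Hence $\|W_n^*\|\to\infty$ in probability along $\mathcal N$. □
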